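# A Mobility Threshold for Byzantine-Robust and Locally Private Federated Optimization without Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, Byzantine-robust methods reach an error floor proportional to the gradient dissimilarity $\zeta^2$. With local differential privacy (DP) and unbounded gradients, the floor proved by Islamov et al. (2026) also grows with $LF$, the product of smoothness and initial suboptimality. We determine when this growth is necessary. Let $r=\delta_{\rm byz}/\varepsilon$, and let the adversary corrupt $K$ successive sets of $\delta_{\rm byz}n$ clients. With polynomially many clients and dimensions, the minimax squared gradient norm is, up to logarithms,
$$r\zeta\min\{\zeta\sqrt K,\sqrt{LF}\}\quad\text{if }K\ll r^{-2},\qquad\qquad r\zeta\sqrt{LF}+r^2LF\quad\text{if }K\gtrsim r^{-2}.$$
The floor therefore jumps at $K\approx r^{-2}$. Beyond this threshold it stays of order $r^2LF$ even for nearly identical clients. The lower bound covers all interactive protocols, with unlimited communication and local computation. Two algorithms with one-bit replies attain it.

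## 1 Introduction

A federated method may have to protect its clients from the server while protecting the model from corrupted clients. Most analyses of this combination assume bounded gradients. Islamov et al. (2026) removed that assumption with Byz-Clip21-SGD2M, and listed lower bounds without it as an open problem.

Their results contain a notable contrast. Without privacy, the floor is $O(\delta_{\rm byz}\zeta^2)$, which vanishes as the clients become similar. With privacy, it is proportional to $LF+\zeta^2$, however many clients participate. Existing lower bounds come from mean estimation and do not involve $F$. This leads to our question:

> *If clients are plentiful and their gradients almost agree everywhere, can a private and robust method be accurate regardless of how far it has to descend?*

**Main Contributions.** The answer depends on how often the adversary can move.

- We prove a floor of order $r^2LF$ against adversaries that move about $r^{-2}$ times. Decreasing $\zeta$ lowers this bound only logarithmically. It applies to every method analyzed through a worst-case robust aggregator, including Byz-Clip21-SGD2M (Remark 1).
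- We show that below the threshold the floor is $\widetilde O(r\sqrt K\zeta^2)$, without bounded gradients.
- We give matching upper and lower bounds on both sides of the threshold.

## 2 Related Works

**Private and Byzantine-Robust Methods.** Karimireddy et al. (2022) prove the non-private floor $\Omega(\delta_{\rm byz}\zeta^2)$. Cheu et al. (2021) show that manipulation costs order $r$ in locally private estimation of bounded means. Allouah et al. (2023b) and Xiang et al. (2026) prove joint lower bounds under sample-level and user-level DP, respectively. Both reduce to mean estimation with a fixed corrupted set. To our knowledge, no earlier joint lower bound grows with $F$ at fixed dissimilarity.

| Result | Bound | Squared gradient norm, up to logarithms |
|---|---|---|
| Karimireddy et al. (2022), no DP | lower | $\delta_{\rm byz}\zeta^2$ |
| Xiang et al. (2026) | lower | $\delta_{\rm byz}\zeta^2+d\zeta^2/(n\varepsilon)^2$ |
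| Islamov et al. (2026), exact gradients, large $n$ | upper | $(LF+\zeta^2)(R+R^{2/3})$, $R=\sqrt{\delta_{\rm byz}d}/\varepsilon$ |
| This work, $K\ll r^{-2}$ | both | $r\zeta\min\{\zeta\sqrt K,\sqrt{LF}\}$ |
| This work, $K\gtrsim r^{-2}$ | both | $r\zeta\sqrt{LF}+r^2LF$ |

*Table 1. In the third row, $\zeta$ bounds the largest deviation at the initial point only.*

**Changing Byzantine Identities.** Chen et al. (2017) let the faulty set change in every round. Dorfman et al. (2024) bound convergence in terms of the number of switching rounds. Neither imposes DP. Our parameter $K$ differs from a switch count, because each corrupted set may be built up gradually.

**Techniques.** Our hard function is a zero-chain in the sense of Carmon et al. (2020). Scaling its leading link by an inverse probability follows Arjevani et al. (2023). Pointer chasing was used for round lower bounds in local DP by Joseph et al. (2019). Our estimator is a one-bit form of the mechanism of Duchi et al. (2018); Cheu et al. (2021) showed that such estimators resist manipulation. We also use private gradient differences on a tree (Arora et al., 2023) and rewinding from interactive coding (Schulman, 1992).

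## 3 Preliminaries

**Problem Formulation.** Client $i\in[n]$ holds $f_i:\mathbb R^d\to\mathbb R$. The goal is a small gradient of $f=\frac1n\sum_if_i$, starting from $x^0=0$.

A protocol runs for any finite number of rounds. In each round the server sends every client an arbitrary query. The client replies using all of $f_i$, its own history, and independent private coins. Finally, the server outputs $\hat x$.

**Differential Privacy.** An *analyst* is any randomized adaptive strategy for querying one client.

**Definition 1.** A protocol is *locally $(\varepsilon,\delta)$-DP* if the following holds for every client and analyst. The transcript laws $\mu,\mu'$ under any two $L$-smooth local functions satisfy $\mu(A)\le e^\varepsilon\mu'(A)+\delta$ for all events $A$.

This is the client-level guarantee provided by clipping and noising whole updates.

**Definition 2.** A *$K$-epoch adversary* knows the instance and the execution so far, including the current replies. It may alter replies before delivery. The rounds must split into at most $K$ intervals, called epochs, in each of which at most $\delta_{\rm byz}n$ clients have a reply altered.

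The case $K=1$ includes a fixed Byzantine set. The case $K=\infty$ only limits the number of alterations per round.

**Robust Aggregation.** Islamov et al. use the aggregators of Allouah et al. (2023a). For every set of $(1-\delta_{\rm byz})n$ inputs, the squared distance from the output to their mean is at most $c_{\rm agg}\delta_{\rm byz}$ times their variance.

**Remark 1.** Let $m_1,\dots,m_n$ be the intended replies, with mean $\bar m$ and variance $\mathsf V$. Take an unaltered set of size $(1-\delta_{\rm byz})n$. Its variance is at most $2\mathsf V$, and its mean is within squared distance $2\delta_{\rm byz}\mathsf V$ of $\bar m$. Hence the aggregate $g$ satisfies
$$\|g-\bar m\|^2\le4(c_{\rm agg}+1)\delta_{\rm byz}\mathsf V$$
in every round, even when $K=\infty$. The adversary enters the analysis of Byz-Clip21-SGD2M only through an inequality of this form. With buffers kept on the clients, as its authors allow, that analysis is thus subject to our lower bound for $K=\infty$. Without privacy, the same inequality gives robust gradient descent the floor $O(\delta_{\rm byz}\zeta^2)$ for every $K$.

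**Assumption 1.** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le F$.

**Assumption 2.** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

Throughout, $0<\varepsilon\le1$, $0<\delta_{\rm byz}<1/2$, $r\le1$ and $0<\zeta^2\le LF$. We put $\kappa=2LF/(\delta_{\rm byz}\zeta^2)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. A tilde hides powers of $\log(\kappa n/\delta)$.

## 4 Algorithm Design

**One-Bit Estimation.** Let $\operatorname{clip}_\tau$ be the projection onto the ball of radius $\tau$. The routine $\mathrm{Est}(v_i;\tau)$ takes one round and has parameters $\rho$ and $S$.

The server polls each client independently with probability $\rho$, sending it a fresh $z_i\sim\mathcal N(0,I)$. A polled client computes $w_i=\operatorname{clip}_\tau(v_i)$ and returns a sign $b_i$ with mean $\|w_i\|\operatorname{sign}\langle z_i,w_i\rangle/S$. The estimate is
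$$\frac{S\sqrt{\pi/2}}{\rho n}\sum_{i\text{ polled}}b_iz_i .$$
Malformed replies are read as $+1$. Below, $g/\|g\|$ means $0$ when $g=0$.

**Gradient Differences.** Against unlimited mobility we poll everyone, and save privacy by estimating small differences.

> **Algorithm 1** (parameters $\gamma,\tau,J,T$; $\rho=1$). For $t=0,\dots,T-1$:
> 1. If $2^J$ divides $t$, set $g^t=\mathrm{Est}(\nabla f_i(x^t);\tau)$.
> 2. Otherwise let $2^j$ be the largest power of two dividing $t$, put $t'=t-2^j$, and set
> $g^t=g^{t'}+\mathrm{Est}\big(\operatorname{clip}_\tau\nabla f_i(x^t)-\operatorname{clip}_\tau\nabla f_i(x^{t'});\,2^jL\gamma\big)$.
> 3. Set $x^{t+1}=x^t-\gamma g^t/\|g^t\|$.
>
> Output $x^t$ for a uniform $t<T$.

**Rewinding.** Against $K$ epochs we poll each client about $K$ times. The adversary can then control a few rounds completely. Since gradients are unbounded, those rounds could undo a long descent. We therefore check progress at every dyadic scale.

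> **Algorithm 2** (parameters $\gamma,\tau,J,\rho$). Define $\mathrm{Run}(j,x)$ recursively.
> 1. If $j=0$, compute $g=\mathrm{Est}(\nabla f_i(x);\tau)$ and return $x-\gamma g/\|g\|$.
> 2. Otherwise let $x'=\mathrm{Run}(j-1,\mathrm{Run}(j-1,x))$. Average $2^j$ calls of
> $\mathrm{Est}\big((f_i(x')-f_i(x))/(2^j\gamma);\tau\big)$. Return $x'$ if the average is at most $0$, and $x$ otherwise.
>
> Execute $\mathrm{Run}(J,0)$. Output the input of a uniformly chosen level-$0$ call. Each client answers at most $6K+\lceil\log_2(100n)\rceil$ polls.

## 5 Theoretical Analysis

Let $K_\star=\lceil C_\star/r^2\rceil$ for a sufficiently large absolute constant $C_\star$, and define
$$\mathcal E_K=\begin{cases}r\zeta\min\{\zeta\sqrt K,\sqrt{LF}\},&K<K_\star,\\[2pt] r\zeta\sqrt{LF}+r^2LF,&K\ge K_\star.\end{cases}$$

**Theorem 1 (Lower bound).** *Let $n\ge\kappa^C$, $d\ge\kappa^C\log n$ and $\delta\le n^{-2}$. For every locally $(\varepsilon,\delta)$-DP protocol there are functions satisfying Assumptions 1 and 2, and a $K$-epoch adversary, such that with probability at least $0.8$,*
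$$\|\nabla f(\hat x)\|^2\ge c\,\mathcal E_K/\log\kappa .$$

**Theorem 2 (Upper bounds).** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and let $n\ge\kappa^Cd$. With suitable parameters, both algorithms are locally $(\varepsilon,\delta)$-DP. Against any $K$-epoch adversary, each of the following holds with probability at least $0.8$.*

1. *For every $K$, Algorithm 1 gives $\|\nabla f(\hat x)\|^2=\widetilde O(r\zeta\sqrt{LF}+r^2LF)$.*
2. *If $K\le r^{-2}/\log^C(\kappa n/\delta)$, Algorithm 2 gives $\|\nabla f(\hat x)\|^2=\widetilde O(r\sqrt K\zeta^2)$.*

**Corollary 3.** *Suppose $\kappa^C\log n\le d\le n/\kappa^C$ and $0<\delta\le n^{-2}$. The minimax error is $\widetilde\Theta(\mathcal E_K)$ for all $K$ outside the window $r^{-2}/\log^C(\kappa n/\delta)<K<K_\star$.*

*Proof.* Above the window, use Algorithm 1. Below it, use Algorithm 2 if $K\le LF/\zeta^2$. Otherwise $LF/\zeta^2<K\le r^{-2}$, so $r^2LF\le r\zeta\sqrt{LF}$ and Algorithm 1 suffices. ∎

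**Comparison to prior work.** Under Assumption 2 and with many clients, the factor $R+R^{2/3}$ multiplying $LF$ in Table 1 can be replaced by $r^2+r\zeta/\sqrt{LF}$. No method with the per-round robustness of Remark 1 can do better, apart from logarithms. In particular, no such method has a floor independent of $F$. The instances giving $r^2LF$ also satisfy $\max_i\|\nabla f_i(0)-\nabla f(0)\|\le\zeta$, so they meet both heterogeneity assumptions of Islamov et al.

**Main Challenges in the Analysis.** Identical clients could each compute the same stationary point and transmit it. We need clients that nearly agree on every gradient, yet cannot agree on a solution.

To achieve this, each client receives the true chain of descent directions hidden among its own random decoys. The decoys start very close to the true direction, and their squared distance from it doubles at each link. This growth is slow enough for one smooth function to imitate all candidates at once. In high dimension, a fixed point hardly sees the decoys, so the dissimilarity is tiny. A client working alone, however, cannot tell which candidate is true.

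The second difficulty is that the server may use arbitrarily many rounds and request old messages again. Our adversary masks all new information until its budget runs out, and then starts a new epoch. Each epoch reveals at most two stages of the chain. A martingale argument shows that privacy pays for only $O(r^{-2})$ epochs.

### 5.1 Special Cases

**An adversary that never moves.** For $K=1$ and $r$ below the logarithmic window, the floor is $\widetilde\Theta(\delta_{\rm byz}\zeta^2/\varepsilon)$. Privacy multiplies the classical floor by $1/\varepsilon$.

**Nearly identical clients.** Let $\zeta^2=r^aLF$ for a fixed $a>2$. Just below the threshold, the floor is $\widetilde\Theta(r^aLF)$. Just above it, the floor is $\widetilde\Theta(r^2LF)$. A polylogarithmic increase in mobility can thus cost any power of $1/r$.

## 6 Conclusion and Limitations

Under local DP, similarity between clients controls the error only until $\delta_{\rm byz}\sqrt K$ reaches about $\varepsilon$. Several questions remain:

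1. We have not optimized the logarithms or the polynomial requirements on $n$ and $d$.
2. Our adversary chooses its victims after seeing their replies. Weaker adversaries may allow smaller floors.
3. The lower bound uses non-convexity, client-level privacy and the mean-square form of Assumption 2.
4. The algorithms use exact local evaluations.

## References

- Allouah, Farhadkhani, Guerraoui, Gupta, Pinot, Stephan (2023a). Fixing by mixing. *AISTATS*.
- Allouah, Guerraoui, Gupta, Pinot, Stephan (2023b). On the privacy-robustness-utility trilemma in distributed learning. *ICML*.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- Azagra, Le Gruyer, Mudarra (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*
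- Bun, Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chen, Su, Xu (2017). Distributed statistical machine learning in adversarial settings. arXiv:1705.05491.
- Cheu, Smith, Ullman (2021). Manipulation attacks in local differential privacy. *IEEE S&P*.
- Dorfman, Yehya, Levy (2024). Dynamic Byzantine-robust learning. *ICML*.
- Duchi, Jordan, Wainwright (2018). Minimax optimal procedures for locally private estimation. *JASA*.
- Ilmanen (1993). The level-set flow on a manifold. *Proc. Sympos. Pure Math.* 54.
- Islamov, Malinovsky, Gaponov, Lucchi, Richtárik, Gorbunov (2026). Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472.
- Joseph, Mao, Neel, Roth (2019). The role of interactivity in local differential privacy. *FOCS*.
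- Karimireddy, He, Jaggi (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*.
- Schulman (1992). Communication on noisy channels: a coding theorem for computation. *FOCS*.
- Xiang, Ioannidis, Yeh, Joe-Wong, Su (2026). Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898.

# Appendix

## A Notation

A *history* $h$ is a sequence of queries and replies of one client, and $h_s$ denotes its first $s$ rounds. A *system* $P$ specifies a reply distribution after each history and query. We write $P(h)$ for the product of its reply probabilities along $h$. A client with random data is a system.

In any execution, replacing one client's system $P$ by $P'$ multiplies the probability of the execution by $P'(h)/P(h)$, where $h$ is that client's history. We write TV for total variation distance.

The formulas treat messages as discrete. The data set used below is finite, so for general messages one can use densities with respect to a client with uniformly random data. That client's replies also serve as the default after histories of probability zero.

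## B Useful Lemmas

The first lemma is due to Ilmanen (1993). The proof uses the formula of Azagra et al. (2018).

**Lemma 1.** *Suppose $g\le h$, with $g+\frac A2\|\cdot\|^2$ convex and $h-\frac A2\|\cdot\|^2$ concave. Then some $A$-smooth $\Phi$ satisfies $g\le\Phi\le h$.*

*Proof.* Let $\Phi(x)=\inf\mathbb E[h(x+Z)+\frac A2\|Z\|^2]$, over finitely supported $Z$ with mean zero. Then $\Phi+\frac A2\|\cdot\|^2$ is the convex envelope of $h+\frac A2\|\cdot\|^2$, which gives $g\le\Phi\le h$. Also, $\Phi-\frac A2\|\cdot\|^2$ is an infimum of concave functions. These two curvature bounds imply $A$-smoothness. ∎

Next we define a *filter* from a system $P$ to a system $P'$. Let $\Lambda_s=P(h_s)/P'(h_s)$ and $\Lambda_s^*=\max_{0\le s'\le s}\Lambda_{s'}$. Put $U(h)=P(h)/\Lambda^*(h)$, so that $U\le P'$.

The filter forwards true replies until it *fires*. After seeing the reply in round $s$, it fires with probability $1-\Lambda^*_{s-1}/\Lambda^*_s$. From that round on it ignores true replies. Given delivered history $h$ and query $z$, it delivers $y$ with probability proportional to $(P'-U)(hzy)$.

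**Lemma 2.** *If the true replies follow $P$ up to and including the firing round, the delivered replies follow $P'$.*

*Proof.* The probability of delivering $h$ without firing is $U(h)$. Suppose inductively that $h$ is delivered with total probability $P'(h)$. After query $z$, the probability of having delivered $h$ and fired by the new round is
$$P'(h)-\sum_yU(hzy)=\sum_y(P'-U)(hzy).$$
The filter distributes this mass so that each $hzy$ has total probability $P'(hzy)$. ∎

**Lemma 3.** *(a) Suppose a client answers calls of Est whose radii $\tau_t$ are fixed in advance, with $\sum_t\tau_t^2\le V^2$. Then $S=9V\sqrt{\log(e/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-DP.*

*(b) Let $\lambda=\sqrt{2\log(1/\delta_{\rm byz})}$. Each call has a variable $Y\ge0$, with conditional mean at most $3\sqrt{d/(\rho n)}$ given the past, such that if $a$ replies are altered,*
$$\Big\|\mathrm{Est}(v_i;\tau)-\tfrac1n\textstyle\sum_i\operatorname{clip}_\tau v_i\Big\|\le3S\Big(\frac{\lambda a}{\rho n}+\delta_{\rm byz}+Y\Big).$$

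*Proof.* (a) Reply $t$ is $\varepsilon_t$-DP with $\varepsilon_t=3\tau_t/S$. By Bun and Steinke (2016), the composition is $(\frac v2+\sqrt{2v\log(1/\delta)},\delta)$-DP, where $v=\sum_t\varepsilon_t^2$. Here $v\le\varepsilon^2/(9\log(e/\delta))$.

(b) The unaltered estimate is unbiased, with mean squared error at most $\pi S^2d/(2\rho n)$. Alterations move it by at most
$$\frac{3S}{\rho n}\Big(\lambda a+\sup_{\|w\|\le1}\sum_{i\text{ polled}}(|\langle z_i,w\rangle|-\lambda)_+\Big).$$
For fixed $w$, the sum has mean at most $\rho n\delta_{\rm byz}$. By symmetrization and contraction, the supremum of the centered sum has mean at most $2\sqrt{\rho nd}$. ∎

**Lemma 4.** *Let $v_1,\dots,v_n$ have mean $v$ and variance at most $\zeta^2$. For any $g$, put*
$$\mu=\min\{\|v\|,\tau\},\qquad\beta=\Big\|g-\tfrac1n\textstyle\sum_i\operatorname{clip}_\tau v_i\Big\|+4\zeta^2/\tau.$$
*Then $\|g-\operatorname{clip}_\tau v\|\le\beta+\mu/8$. If $v_i=\nabla f_i(x)$ and $\beta\le3\tau/8$, then*
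$$f(x-\gamma g/\|g\|)-f(x)\le\gamma\big(-\tfrac34\mu+2\beta+\tfrac12L\gamma\big).$$

*Proof.* If $\|v\|\le\tau/2$, the clipping bias is at most $\frac1n\sum_i(\|v_i-v\|-\tau/2)_+\le\zeta^2/(2\tau)$. Otherwise, since clipping is non-expansive, the clipped mean is within $\zeta\le4\zeta^2/\tau+\tau/16$ of $\operatorname{clip}_\tau v$. This proves the first claim.

It follows that $\langle\operatorname{clip}_\tau v,g/\|g\|\rangle\ge\frac34\mu-2\beta$. The same bound holds for $v$ itself, because the right side is non-negative when $\|v\|>\tau$. Smoothness finishes the proof. ∎

## C The Hard Instance

Set
$$M=\min\{K,\lfloor LF/\zeta^2\rfloor,K_\star\},\qquad p=\sqrt{M/K_\star},\qquad B=2M+1.$$
The chain has $B$ *stages* of $k$ *levels* each, so there are $H=Bk$ levels. Put $\eta=2^{1-k}$ and $\nu^2=H\eta$. Take $k$ to be the least positive integer with
$$\nu^2\le c_0\,p^2\zeta^2/(LF).\tag{1}$$
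Finally, let
$$R_0=C_0\sqrt H,\qquad q=n^4,\qquad D=\lceil C_0R_0^2\eta^{-2}\log n\rceil.$$
We choose $C_0$ large and then $c_0$ small. Then $k=O(\log\kappa)$ and $HD\le\kappa^C\log n$. Points are $x=(x_1,\dots,x_H)\in(\mathbb R^D)^H$, and further coordinates are ignored.

### C.1 The chain

Fix a smooth $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has positive derivative in between. Let $g(y)=\psi(y-2)^2$. Let $\phi(y)=A_1\psi((y+2)/5)$, with $A_1$ chosen so that $\phi'\ge9$ on $[-1,2]$.

For $y\in\mathbb R^H$, put $y_0=3$ and $S_t=\sum_{s=t-1}^Hg(y_s)$. Define
$$W_0(y)=-A_0\sum_{t=1}^H\psi\Big(\frac{y_t-1}3\Big),\qquad W_1(y)=-\sum_{t=1}^He^{-S_t}g(y_{t-1})\phi(y_t).$$

**Lemma 5.** *For a sufficiently large absolute constant $A_0$:*

1. *Both functions are $C$-smooth. Also $|W_0|\le CH$, and $|\partial_tW_0|,\ |W_1|,\ \|\nabla W_1\|\le C$.*
2. *$\partial_tW_0=0$ unless $y_t\ge1$, and $\partial_tW_1=0$ unless $\max\{y_{t-1},y_t\}\ge1$.*
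3. *If $y_H\le3$, then $y_t+\partial_t(W_0+W_1)(y)\le-1$ for some $t$.*

*Proof.* Part 2 and the bounds on $W_0$ are immediate. For $W_1$, differentiate along a unit vector $w$, with $w_0=0$. Since $|g'|\le C\sqrt g$, we have $|S_t'|\le C\sqrt{S_t}$ and $|S_t''|\le C$. The $t$-th summand and its first two derivatives are therefore bounded by $Ce^{-S_t/2}g(y_{t-1})+Cw_{t-1}^2$. These bounds sum to a constant, because $g(y_{t-1})=S_t-S_{t+1}$ and $\int_0^\infty e^{-S/2}dS=2$.

For part 3, any $t\ge1$ with $y_t\in[2,3]$ works once $A_0$ is large. If there is none, let $t-1$ be the last index with $y_{t-1}\ge3$. Then $t\le H$, $y_t<2$ and $S_t=1$. The expression is at most $y_t-\phi'(y_t)/e\le-1$. ∎

### C.2 Secrets and decoys

The *secret* $u=(u_1,\dots,u_H)$ consists of independent uniform vectors in $\{\pm D^{-1/2}\}^D$. Write $u^j$ for the $k$ vectors of stage $j$.

A *cluster* consists of $q$ *candidates*, each a tuple of $k$ such vectors. At level $l\in[k]$, draw a uniform center. Obtain each candidate's vector by multiplying the center's coordinates by independent signs of mean $\sqrt{1-2^{l-k}}$. Each candidate is marginally uniform. A *table* has $q$ independent clusters for each stage.

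At a given level, the vectors $v,v'$ of two candidates satisfy $\mathbb E[v'\mid v]=(1-\theta)v$, and the coordinates of $v'$ are conditionally independent. Here
$$\theta=\begin{cases}0&\text{for the same candidate},\\2^{l-k}&\text{for distinct candidates of one cluster},\\1&\text{for different clusters}.\end{cases}$$

A *labeling* $\ell=(a_j,b_j)_{j\le B}$ selects candidate $b_j$ of cluster $a_j$ in stage $j$. Denote its vector at level $t$ by $v_t^\ell$. Call $\ell$ *linked* if $a_1=1$ and $a_{j+1}=b_j$ for all $j$. For two linked labelings, with $\theta_0=0$,
$$\theta_t\le\max\{2\theta_{t-1},\eta\}.\tag{2}$$
This is clear inside a stage. At the first level of a stage, equal clusters give $\theta_t\le\eta$, while different clusters force $\theta_{t-1}=1$.

Given $u$, the clients' data are drawn independently as follows.

1. Draw a bit $\chi$ with mean $p$.
2. Draw a uniform linked labeling if $\chi=1$, and a uniform labeling if $\chi=0$.
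3. Draw a table, conditioned on the selected candidate being $u^j$ in every stage $j$.

The data are $\chi$ and the table. The client is not given the labeling.

### C.3 Client functions

Call a table *regular* if all pairs of vectors at the same level satisfy $\langle v,v'\rangle\ge1-\theta-\eta$. Since $\theta=0$ or $\theta\ge\eta$, this implies $\|v'-(1-\theta)v\|\le2\sqrt\theta$.

For $W\in\{W_0,W_1\}$, let $W^\ell(x)=W(\langle x_1,v_1^\ell\rangle,\dots,\langle x_H,v_H^\ell\rangle)$. Define
$$E^\ell=\{x:\ |\langle x_t,v'-(1-\theta)v_t^\ell\rangle|\le\eta\text{ for all }t\text{ and all candidate vectors }v'\text{ at level }t\}.$$
This set is a product over levels and contains $0$. Let $e^\ell(x)$ be the distance from $x$ to $E^\ell$.

**Lemma 6.** *For a regular table there are $C$-smooth functions $\Phi_0,\Phi_1$, with $|\Phi_0|\le CH$ and $|\Phi_1|\le C$, such that*
$$|\Phi_b-W_b^\ell|\le C\big((e^\ell)^2+\nu^2\big),\qquad\|\nabla\Phi_b-\nabla W_b^\ell\|\le C(e^\ell+\nu).$$
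*This holds for all labelings when $b=0$, and for all linked labelings when $b=1$.*

*Proof.* Fix $W=W_b$, two such labelings $\ell,\ell'$, and a point $x$. Let $y_t,y_t'$ be the corresponding inner products. Let $e_t,e_t'$ be the distances from $x_t$ to the $t$-th factors of $E^\ell,E^{\ell'}$. Put $\Delta_t=e_t+e_t'+\sqrt\eta$ and $\Delta_0=0$. Regularity gives
$$|y_t'-(1-\theta_t)y_t|+|y_t-(1-\theta_t)y_t'|\le2\sqrt{\theta_t}\,\Delta_t.$$
The two expressions on the left have difference $(2-\theta_t)(y_t'-y_t)$ and sum $\theta_t(y_t+y_t')$. Hence
$$|y_t-y_t'|\le2\sqrt{\theta_t}\,\Delta_t,\qquad\sqrt{\theta_t}\,|y_t|\le2\Delta_t.\tag{3}$$

Suppose $\partial_tW(y)\ne0$. By Lemma 5, either $y_t\ge1$, or the labelings are linked and $y_{t-1}\ge1$. In both cases, (2) and (3) give $\sqrt{\theta_t}\le3(\Delta_{t-1}+\Delta_t)$. Therefore, for an absolute constant $A$,
$$|W(y')-W(y)|\le\sum_t|\partial_tW(y)||y_t-y_t'|+C\|y-y'\|^2\le C\sum_t\Delta_t^2\le A\big((e^\ell)^2+(e^{\ell'})^2+2\nu^2\big).$$
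It follows that
$$\max\Big\{\inf W,\ \max_\ell\big[W^\ell-A(e^\ell)^2-A\nu^2\big]\Big\}\le\min\Big\{\sup W,\ \min_\ell\big[W^\ell+A(e^\ell)^2+A\nu^2\big]\Big\}.$$

A squared distance minus $\|x\|^2$ is concave, so Lemma 1 applies with an absolute constant. It yields $\Phi_b$ and the bounds on values. For the gradient bound, apply the value bound on the ball of radius $e^\ell(x)+\nu$ around $x$, and use the $C$-smoothness of $\Phi_b-W^\ell$. ∎

For irregular tables, set $\Phi_0=\Phi_1=0$. Let $\omega(x)=\psi(2-\|x\|/R_0)$. Client $i$ has the normalized function
$$\tilde f_i(x)=\tfrac12\|x\|^2+\omega(x)\Big(\Phi_{0,i}(x)+\frac{\chi_i}p\Phi_{1,i}(x)\Big).$$
A $C$-smooth function bounded by $CH$ has gradient norm at most $C\sqrt H$. Since $R_0\ge\sqrt H$, the function $\tilde f_i$ is $(C/p)$-smooth for all data.

Let $\tilde f$ be the average of the $\tilde f_i$, and define the target set
$$\mathcal T_u=\{x:\ \|x\|\le R_0,\ \langle x_H,u_H\rangle>3\}.$$

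**Lemma 7.** *With probability at least $0.95$, all of the following hold.*

1. *$\tilde f(0)-\inf\tilde f\le CH$.*
2. *$\|\nabla\tilde f\|\ge1/2$ outside $\mathcal T_u$.*
3. *The mean-square dissimilarity is everywhere at most $C/p$. If $p=1$, it is at most $C\nu^2$.*

*Proof.* Averaged over $u$, a client's table has the unconditioned law. By Hoeffding's inequality, it is irregular with probability at most $Hq^4e^{-D\eta^2/2}\le n^{-2}$. By Chebyshev's inequality, $|\frac1n\sum_i\chi_i/p-1|\le\sqrt{c_0}$ with probability at least $0.99$. Part 1 follows.

Let $e_i=e^\ell$ for client $i$'s table and true labeling. Fix $u$ and a point with $\|x\|\le2R_0$. Hoeffding's inequality gives
$$\mathbb P(e_i(x)>0)\le2Hq^2e^{-D\eta^2/(8R_0^2)}\le1/n.$$
Thus at least $j$ clients have $e_i(x)>0$ with probability at most $1/j!$. Take a $\nu$-net of this ball, of size at most $(5R_0/\nu)^{HD}$, and let $j=\lceil CHD\log(5R_0/\nu)\rceil$. Since $n\ge\kappa^C$, we have $4R_0^2j\le n\nu^2$. Each $e_i$ is $1$-Lipschitz and at most $2R_0$ on the ball. So with probability at least $0.99$,
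$$\tfrac1n\textstyle\sum_ie_i(x)^2\le4\nu^2\qquad\text{for all }\|x\|\le2R_0.$$

Write $W_b^u$ for $W_b^\ell$ at the true labeling. It is the same for all clients. Since $\omega$ vanishes outside the ball, Lemma 6 gives, for all $x$,
$$\frac1n\sum_i\Big\|\nabla\tilde f_i(x)-x-\nabla(\omega W_0^u)(x)-\frac{\chi_i}p\nabla(\omega W_1^u)(x)\Big\|^2\le\frac{C\nu^2}{p^2}.\tag{4}$$
Part 3 follows, because $\|\nabla(\omega W_1^u)\|\le C$ and $\frac1n\sum_i(\chi_i/p-1)^2\le3/p$. The last sum is zero when $p=1$.

By (1) and (4), $\nabla\tilde f$ is within $C\sqrt{c_0}\le1/2$ of $x+\nabla(\omega W_0^u+\omega W_1^u)$. For $\|x\|>R_0$, this vector has norm at least $R_0-C\sqrt H\ge1$. For other points outside $\mathcal T_u$, its norm is at least $1$ by Lemma 5. This proves part 2. ∎

Since $e_i(0)=0$, when $p=1$ every individual deviation at the origin is also at most $C\nu$.

## D Proof of Theorem 1

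**Scaling.** Let $\alpha^2=cLF/H$ if $p=1$, and $\alpha^2=cp\min\{LF/H,\zeta^2\}$ otherwise. Put
$$f_i(x)=\alpha s\,\tilde f_i(x/s),\qquad s=C\alpha/(pL).$$
These functions are $L$-smooth for all data. On the event of Lemma 7, Assumptions 1 and 2 hold, and $\|\nabla f(x)\|\ge\alpha/2$ whenever $x/s\notin\mathcal T_u$.

We check that $\alpha^2\ge c\,\mathcal E_K/k$.

- If $p=1$, then $\alpha^2\ge cr^2LF/k$. Also $LF/\zeta^2\ge K_\star$, so $r^2LF\ge r\zeta\sqrt{LF}$.
- If $p<1$, then $\alpha^2\ge cr\sqrt M\zeta^2/k$, with $M=\min\{K,\lfloor LF/\zeta^2\rfloor\}$. If moreover $K\ge K_\star$, then $LF/\zeta^2<K_\star$, so $r^2LF\le Cr\zeta\sqrt{LF}$.

It remains to show that the rescaled output rarely lies in $\mathcal T_u$.

Let $P_m$ be the system of a client whose table is conditioned on the secret only in stages $1,\dots,m$. Let $P_m^0$ and $P_m^1$ be its versions given $\chi=0$ and $\chi=1$. These systems depend only on $u^1,\dots,u^m$. Real clients follow $P_B$. Put $\xi=3n^{-2}$.

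**Lemma 8.** *Suppose an analyst depends on $u$ only through $u^1,\dots,u^{m-1}$. Then the transcript laws satisfy*
$$\mathbb E_u\mathrm{TV}(P_B,P_m)\le\xi,\qquad\mathbb E_u\mathrm{TV}(P_B^0,P_{m-1}^0)\le\xi.$$

*Proof.* Fix $u^1,\dots,u^{m-1}$. Let $\mu_X$ be the transcript law for data $X$, and $\mu_*$ the law for some fixed data. Put $\varphi_h(X)=\min\{\mu_X(h)/\mu_*(h),3\}$. By privacy, replacing $\mu_X(h)$ with $\mu_*(h)\varphi_h(X)$ removes mass at most $\delta$. It therefore suffices to show that, for each $h$, the two expectations of $\varphi=\varphi_h$ differ by at most $3/\sqrt q$ on average over $u$.

Condition on $\chi$, and on the labels and clusters of the stages before $m$. The remaining variables can be sampled in reverse order. Draw independent clusters, draw the labels independently of them, and read off each $u^j$ as the selected candidate. The secret is then independent of the labels. The first difference to be bounded is
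$$\mathbb E[\varphi\mid u^m,\dots,u^B]-\mathbb E[\varphi\mid u^m].$$

Take the orthogonal Efron–Stein decomposition $\varphi=\sum_I\varphi_I$, indexed by sets $I$ of clusters. Given the labels, $\varphi_I$ contributes to the difference only if all clusters of $I$ are selected and one of them lies in a stage $j>m$. Since $a_j$ is uniform, this happens with probability at most $1/q$. By Jensen's inequality and orthogonality, the difference has second moment at most $\sum_I\mathbb E\varphi_I^2/q\le9/q$.

When $\chi=0$, the label $a_m$ is uniform too. The same argument then gives the second claim. ∎

**The attack.** The adversary knows $u$. At the start of epoch $e\le M$, it attaches to every client a new filter from $P_{2e-1}$ to $P^0_{2e-2}$. Both systems are continued from that client's true history.

It delivers the filtered replies until the round in which more than $\delta_{\rm byz}n$ of these filters have fired. In that round it delivers all true replies and *closes* the epoch. After $M$ closed epochs it stops interfering. This is a valid $K$-epoch adversary. Below, executions are stopped when epoch $M$ closes or the protocol ends.

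**An ideal execution.** In epoch $e$, an *ideal* client follows $P_{2e-1}$ up to and including its firing round, and $P_{2e}$ afterwards. If all clients are ideal, the execution is independent of $u^B$.

Fix a client $i$, and let all the others be ideal. Let $s_{2e}$ be the last round of epoch $e$, with $s_0=0$. Let $s_{2e-1}$ be the earlier of $s_{2e}$ and the firing round of client $i$ in that epoch. For epochs that never start, both equal the final round. We claim that the bounds of Lemma 8 hold for the whole execution stopped at $s_m$, when client $i$ follows the indicated systems from the start.

- Let $m=2e$. The queries to client $i$ up to $s_m$, and $s_m$ itself, are generated using only $u^1,\dots,u^{2e-1}$. Indeed, replies produced after firing have no effect until the epoch closes.
- Let $m=2e-1$. Extend the execution by disabling client $i$'s filter in epoch $e$ and never closing that epoch. By Lemma 2, the other clients' delivered replies follow $P^0_{2e-2}$. So client $i$ faces an analyst that uses only $u^1,\dots,u^{2e-2}$. The execution stopped at $s_m$ is a randomized function of the extended one.

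In both cases the likelihood ratio of executions depends only on client $i$'s history. This proves the claim.

Let $\mathbb Q$ be the law in which client $i$ is real and the others are ideal. An ideal client follows $P_m$ between $s_{m-1}$ and $s_m$. The expected distance between two conditional laws is at most twice the distance between the joint laws. Summing over $m\le2M$, the law $\mathbb Q$ is within $4M\xi$ of the all-ideal law, on average over $u$.

Now let $\varrho_i$ be the likelihood ratio for making client $i$ real. The ratio for making all clients real is $\prod_i\varrho_i$. Since $(1-\prod_i\varrho_i)_+\le\sum_i(1-\varrho_i)_+$, we obtain
$$\mathbb E_u\mathrm{TV}(\text{real},\text{ideal})\le4nM\xi.\tag{5}$$

**Counting epochs.** Continue with client $i$, and fix $u$. Let $\mathbb Q^b$ be the law in which it follows $P_B^b$, so that $\mathbb Q=(1-p)\mathbb Q^0+p\mathbb Q^1$. Put $\bar{\mathbb Q}=(\mathbb Q+\mathbb Q^0)/2$ and
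$$Z_s=\frac{P_B(h_s)}{P_B^0(h_s)},\qquad N_s=\frac2{1+Z_s}.$$
Then $N$ is the density process of $\mathbb Q^0$ with respect to $\bar{\mathbb Q}$. It is a $\bar{\mathbb Q}$-martingale in $[0,2]$ that starts at $1$.

By privacy, $|\mathbb Q^1-\mathbb Q^0|$ is at most $2\varepsilon\mathbb Q^0$ plus a measure of mass $2\delta$. Since $\mathbb Q-\mathbb Q^0=p(\mathbb Q^1-\mathbb Q^0)$,
$$\mathbb E_{\bar{\mathbb Q}}(N_{s_{2M}}-1)^2\le8p^2\varepsilon^2+2\delta.$$
Let $O_e=\max_{s_{2e-2}\le s\le s_{2e}}|N_s-N_{s_{2e-2}}|$. We combine $\mathbb Q\le2\bar{\mathbb Q}$, Do\-ob's $L^2$ inequality, orthogonality of increments and Cauchy–Schwarz to get
$$\sum_{e\le M}\mathbb E_{\mathbb Q}O_e\le4\sqrt{M(8p^2\varepsilon^2+2\delta)}.\tag{6}$$

Call a round $s\le s_{2e-1}$ *good* if every prefix of $h_s$ satisfies
$$\Big|\frac{P_{2e-1}}{P_B}-1\Big|\le\sqrt\xi,\qquad\Big|\frac{P^0_{2e-2}}{P_B^0}-1\Big|\le\sqrt\xi,\qquad\frac17\le Z\le7.$$
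We bound the probability of each violation by stopping at its first occurrence. From now on, probabilities are averaged over $u$.

- By Lemma 8, the first condition fails with $\mathbb Q$-probability at most $2\sqrt\xi$.
- The second fails with $\mathbb Q^0$-probability at most $2\sqrt\xi$. By privacy, its $\mathbb Q$-probability is at most $6\sqrt\xi+\delta$.
- By privacy, the third fails with $\mathbb Q$-probability at most $3\delta$.

In a good round of epoch $e$, the filter's likelihood ratio satisfies
$$\log\Lambda_s\le\log Z_s-\log Z_{s_{2e-2}}+8\sqrt\xi\le5O_e+8\sqrt\xi.$$
The conditional firing probability is at most $\log\Lambda_s^*-\log\Lambda_{s-1}^*$. Summing it over the good rounds up to $s_{2e-1}$ gives
$$\mathbb Q(\text{client }i\text{'s filter fires in epoch }e)\le5\,\mathbb E_{\mathbb Q}O_e+C\sqrt\xi.$$
In the all-ideal execution this probability is larger by at most $4M\xi$.

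Closing all $M$ epochs requires more than $M\delta_{\rm byz}n$ firings. By (6) and Markov's inequality, this event has ideal probability at most
$$\frac{Cp}{r\sqrt M}+\frac{C(\sqrt\xi+M\xi)}{\delta_{\rm byz}}\le\frac C{\sqrt{C_\star}}+0.01\le0.02.$$
The constant $C$ here does not depend on $C_\star$, and this inequality fixes $C_\star$.

**Conclusion.** If epoch $M$ never closes, the ideal output is produced without using $u_H$. By Hoeffding's inequality, the probability that this happens and the rescaled output lies in $\mathcal T_u$ is at most $e^{-9D/(2R_0^2)}\le0.01$.

By (5), the real output therefore reaches the target with probability at most $0.1$. Some choice of $u$ and data in the event of Lemma 7 has success probability at most $0.1/0.95<0.2$. Fixing this choice proves the theorem. ∎

## E Proof of Theorem 2

Both algorithms use $\kappa^{O(1)}$ rounds, with $\rho\ge\kappa^{-O(1)}$. Since $n\ge\kappa^Cd$, Markov's inequality shows that with probability at least $0.99$, we have $Y\le\delta_{\rm byz}$ in every call of Est. We choose $S$ by Lemma 3(a), which gives privacy.

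### E.1 Unlimited mobility

For a target $\alpha$ with $r\zeta^2\le\alpha^2\le LF$, set
$$\gamma=\alpha/L,\qquad T=\lceil LF/\alpha^2\rceil,\qquad\tau=2^J\alpha.$$
Here $2^J$ is the least power of two that is at least $\max\{128,4\zeta^2/\alpha^2\}$, so $J=O(\log\kappa)$. The squared radii sum to
$$V^2\le\tau^2(1+T/2^J)+\sum_{j<J}2^jT\alpha^2\le C\Big(LF+\frac{\zeta^2LF}{\alpha^2}\Big).$$

By smoothness, the differences in step 2 already lie within their radii. Thus $g^t-\frac1n\sum_i\operatorname{clip}_\tau\nabla f_i(x^t)$ is a sum of at most $J+1$ estimation errors. By Lemma 3(b), its norm is at most $\bar rV$, where $r\le\bar r=\widetilde O(r)$ can be chosen independently of $\alpha$.

Take $\alpha^2=C(\bar r\zeta\sqrt{LF}+\bar r^2LF)$, so that $\bar rV\le\alpha$. If this value exceeds $LF$, simply output $x^0$, whose squared gradient norm is at most $2LF$.

Otherwise Lemma 4 applies in every round with $\beta\le2\alpha$. Telescoping gives
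$$\frac1T\sum_{t<T}\min\{\|\nabla f(x^t)\|,\tau\}\le8\alpha.$$
Since $\tau>80\alpha$, at least nine tenths of the iterates have gradient norm at most $80\alpha$. ∎

### E.2 Limited mobility

Let $T=2^J$ be the least power of two that is at least $\max\{K,LF/(r\zeta^2)\}$. Algorithm 2 uses $\bar T=(J+1)T$ rounds. Take $\rho=K/\bar T$ and $V^2=\tau^2(6K+\lceil\log_2(100n)\rceil)$. By a Chernoff bound, no client exceeds its polling cap with probability at least $0.99$. We may therefore analyze the uncapped process.

Split the rounds greedily into at most $K$ epochs. At most $K\delta_{\rm byz}n$ alterations are a client's first in an epoch. Every other alteration affects a set of at most $\delta_{\rm byz}n$ clients determined before that round's polling. The expected total number of alterations is thus at most
$$K\delta_{\rm byz}n+\bar T\rho\,\delta_{\rm byz}n=2K\delta_{\rm byz}n.$$

In step 2 we have $\|x'-x\|\le2^j\gamma$. Integrating Assumption 2 along the segment shows that the scalar inputs have variance at most $\zeta^2$. So Lemma 4 defines a value $\beta_t$ for every round. By Lemma 3(b) and Markov's inequality, with overall probability at least $0.95$,
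$$\frac1{\bar T}\sum_t\beta_t\le\frac{4\zeta^2}\tau+\bar r\tau,\qquad\text{where now }r\le\bar r=\widetilde O(r\sqrt K).\tag{7}$$

Consider a call of $\mathrm{Run}$ at level $j$. Let $\Delta$ be the change in $f$ from its input to its return value. Define
$$\Sigma=\sum_{\text{its level-0 calls}}\big(-\tfrac34\mu_t+\tfrac12L\gamma\big)+5\sum_{\text{its rounds}}\beta_t,$$
where $\mu_t$ is the gradient norm at the input of the level-$0$ call, capped at $\tau$. Note that $\Sigma\ge-\frac34\tau2^j$. We claim that
$$\min\{\Delta,\ \gamma\tau2^j\}\le\gamma\Sigma.\tag{8}$$

Let $\beta$ be the average of $\beta_t$ over the $2^j$ rounds that this call performs itself. If $\beta>3\tau/8$, then $\Sigma\ge\tau2^j$ and (8) holds. Assume that $\beta\le3\tau/8$. For $j=0$, the claim is Lemma 4.

For $j>0$, let $\Delta'=f(x')-f(x)$, and let $\Sigma'$ be the sum of $\Sigma$ over the two recursive calls. Then $\min\{\Delta',0\}\le\gamma\Sigma'$. Indeed, if both recursive changes are at most $\gamma\tau2^{j-1}$, we add the two induction hypotheses. Otherwise one call has $\Sigma\ge\tau2^{j-1}$, and so $\Sigma'\ge0$.

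If the test picks the better of $x$ and $x'$, then $\Delta=\min\{\Delta',0\}$. If it picks the worse, Lemma 4 gives $|\Delta'|\le\frac87\beta\gamma2^j$. In either case $\Delta\le\gamma\Sigma'+5\beta\gamma2^j=\gamma\Sigma$. This proves (8).

Now set $\alpha=\zeta\sqrt{\bar r}$, $\tau=\alpha/\bar r$ and $\gamma=\alpha/L$. For the top call, the left side of (8) is at least $-F$. Together with (7), this gives
$$\frac1T\sum_t\mu_t\le36(J+1)\alpha.$$
The hypothesis on $K$ ensures that $360(J+1)\bar r<1$. Hence at least nine tenths of the level-$0$ inputs satisfy $\mu_t\le360(J+1)\alpha<\tau$. Their squared gradient norms are $\widetilde O(r\sqrt K\zeta^2)$. ∎
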